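\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\op}{\mathrm{op}}
\allowdisplaybreaks

\begin{document}
\title{Denoising Noisy Shallow ReLU Networks:\\ The Optimal Worst-Case Gain under Gaussian Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A neural network whose weights have passed through a Gaussian channel computes a distorted function. Shao, Liew, and G\"und\"uz showed that an affine correction of the noisy weights reduces this distortion. This paper determines, up to absolute constants, how much more can be gained in the following setting: a bias-free ReLU network with one hidden layer of $N$ neurons, $d$ independent standard Gaussian inputs, arbitrary weights of at most unit average power per layer, and a known noise variance $\sigma^2\le1$. We prove that the smallest worst-case mean squared output error of any denoiser has order $\sigma^2/G$, where
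\[
G=\min\big\{N,\ \sqrt d\,(\log N)^{3/2},\ d\log N\big\}.
\]
Once $d$ exceeds an absolute constant, affine denoisers remain at order $\sigma^2$, even if they are tuned with knowledge of the clean weights. The available gain is therefore logarithmic in the width for a scalar input, but polynomial when $d$ is a power of $N$. A polynomial gain cannot be obtained by treating the neurons separately. At a fixed noise level, a denoiser based on one singular value decomposition is optimal to within a factor of order $(\log N)^{3/2}$. If every hidden neuron has at least a quarter of the nominal power and $d\ge(\log N)^{45}$, the optimal error at a fixed noise level has order $1/\min\{N,d^{3/4}(\log N)^{9/4}\}$.
\end{abstract}

\section{Introduction}
The receiver of a noisy neural network (NoisyNN) needs the function that the network computes, and the weights matter only as a description of that function. Shao, Liew, and G\"und\"uz \cite{Shao} built their $\text{MMSE}_{pb}$ denoiser on this distinction. It scales and shifts the observed weights, with coefficients selected for the quality of the network output. They showed that it improves on maximum likelihood (ML) estimation, which leaves the observed weights unchanged. This paper asks how large the improvement can be when the denoiser is unrestricted.

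\subsection{Applications}
Weights are perturbed when a model is sent by analog wireless transmission \cite{AirNet} or held in analog hardware \cite{Zhou}. The receiver often has neither the training data nor a reliable prior for the weights. In particular, the neurons of a trained network may be strongly aligned, so that their errors add coherently. We therefore seek guarantees that hold for every weight vector within a power budget. A converse in this setting tells the designer what weight variance to noise power ratio (WNR) is needed regardless of the processing at the receiver.

\subsection{Related work}
{\it\textbf{Denoising weights}}: The analysis in \cite{Shao} optimizes the affine coefficients under independent Gaussian weights, for a quadratic function and for a shallow $\tanh$ network with one input. At a fixed WNR the error falls by a constant factor, and no converse is given. Spectral processing of weights has been studied for other purposes. Examples are singular value filtering against label noise \cite{Staats} and the resampling of trained weights from a fitted Gaussian law \cite{Guth}. Our spectral denoiser uses related operations.

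{\it\textbf{Estimating nonsmooth functionals}}: Gaussian deconvolution typically has logarithmic rates \cite{Fan}. The result closest to ours is due to Cai and Low \cite{CaiLow}, who built on \cite{LNS}. They proved that the average absolute value of $N$ arbitrary Gaussian means can be estimated with squared error of order $\sigma^2/\log N$, and no better. This is essentially the case $d=1$ of our problem. For a single Gaussian vector in $\R^d$ with noise variance $\sigma^2/d$ per coordinate, the norm of the mean is estimable with squared error of order $\sigma^2/\sqrt d$ \cite{CCT17}. Both results concern one number, whereas a denoiser must recover a function of $d$ variables. For high-dimensional Gaussian mixtures with a bounded number of components, the dimension can be reduced by principal component analysis (PCA) \cite{Doss}. Here all $N$ neurons may be distinct, and they need not lie near a low-dimensional subspace.

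\subsection{Contributions}
We study bias-free ReLU networks with one hidden layer, standard Gaussian inputs, and a WNR of at least $0$ dB. Errors are worst-case over the weights.
\begin{enumerate}
\item \textbf{The optimal gain}. Theorem~\ref{thm:main} gives matching lower and upper bounds of order $\sigma^2/G$ for every $N\ge2$, $d\ge1$, and $\sigma\le1$. For example, when $d=N$ the gain $G$ has order $\sqrt N(\log N)^{3/2}$, compared with $\log N$ in the scalar theory. To our knowledge, neither a polynomial gain for arbitrary weights nor a matching converse was previously known.
\item \textbf{The limits of simpler denoisers}. In high dimension, affine denoisers gain only a constant. Arbitrary nonlinear maps applied to each neuron separately gain at most order $(\log N)^{3/2}$ (Proposition~\ref{prop:limits}).
\item \textbf{An explicit denoiser}. One singular value decomposition followed by resampling attains error $O(1/N+1/\sqrt d)$. This guarantee also holds for $\tanh$ (Proposition~\ref{prop:spectral}).
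\item \textbf{Networks without weak neurons}. At a fixed WNR and for $d\ge(\log N)^{45}$, excluding neurons of small norm changes the exponent of $d$ from $1/2$ to $3/4$. The bounds again match (Theorem~\ref{thm:strong}).
\end{enumerate}

The polynomial gain comes from the randomness of the input. Outside a few directions shared by many neurons, the input affects the neurons almost independently, and these effects average out. The remaining part of each weight vector then matters only through its length, which can be estimated accurately in high dimension.

{\it Notations} --
We write $|\cdot|$ for the Euclidean norm or the size of a set, and $\|\cdot\|_\op$, $\|\cdot\|_F$ for the operator and Frobenius norms. The input is $x\sim\mathcal N(0,I_d)$. For functions of $x$, $\langle f,g\rangle=\E_x f(x)g(x)$ and $\|f\|^2=\langle f,f\rangle$. For an orthogonal projection $P$, we put $P^\perp=I-P$ and $\E_Pf=\E_x[f(x)\mid Px]$. Thus $\E_Pf$ is the function of $Px$ closest to $f$. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\asymp$ means equality up to such constants. Logarithms are natural unless a base is shown.

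\section{System Model}
\subsection{Noisy shallow networks}
Throughout, $N\ge2$, $d\ge1$, $0<\sigma\le1$, and $\phi(y)=\max\{y,0\}$.

\begin{defi}[Shallow NoisyNN]
Let $w=(U,v)$, where $U$ has rows $u_1,\dots,u_N\in\R^d$ and $v\in\R^N$. The network function and the set of admissible weights are
\[
f_w(x)=\frac1N\sum_{i=1}^Nv_i\,\phi(u_i^\top x),\qquad
\W=\big\{w:\ \|U\|_F^2\le N,\ |v|^2\le N\big\}.
\]
The receiver knows $\sigma$ and observes
\[
r_i=u_i+z_i,\qquad s_i=v_i+\zeta_i,
\]
where all $z_i\sim\mathcal N(0,\sigma^2I_d/d)$ and $\zeta_i\sim\mathcal N(0,\sigma^2)$ are independent.
\end{defi}

This is the channel of \cite{Shao} applied to the entries of $\sqrt d\,U$ and $v$. Each layer has average power at most one, and each entry receives noise of variance $\sigma^2$. The WNR, measured against the power budget, is $1/\sigma^2$. The factor $1/N$ fixes the output scale and does not affect ratios of errors.

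\subsection{Output error}
\begin{defi}[Worst-case output error]
A denoiser is a possibly randomized map from the observations to weights $\hat w$ of the same architecture. Its worst-case error is $\sup_{w\in\W}\E\|f_{\hat w}-f_w\|^2$. The infimum of this quantity over all denoisers is denoted by $\mathcal D^*(\W)$, and likewise for subsets of $\W$.
\end{defi}

Two elementary bounds hold for every $1$-Lipschitz activation that vanishes at zero. For $w\in\W$, independence of the $\zeta_i$ gives
\begin{equation}\label{eq:outer}
\E\|f_{U,s}-f_{U,v}\|^2\le\sigma^2/N,\qquad \E|s|^2\le2N.
\end{equation}
For arbitrary weights, the triangle and Cauchy--Schwarz inequalities give
\begin{equation}\label{eq:inner}
\|f_{U,v}-f_{U',v}\|^2\le N^{-2}|v|^2\,\|U-U'\|_F^2.
\end{equation}
In particular, ML estimation has worst-case error at most $5\sigma^2$.

\section{Denoising across Neurons}
\subsection{Affine and neuronwise denoisers}
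A \emph{layerwise affine} denoiser has the form
\begin{equation}\label{eq:affine}
\hat u_i=\theta_1r_i+\rho_1\mathbf 1,\qquad \hat v_i=\theta_2s_i+\rho_2,
\end{equation}
where $\mathbf 1$ is the all-ones vector. This family contains ML estimation and the $\text{MMSE}_{pb}$ denoiser of \cite{Shao}, including its layerwise version. A \emph{neuronwise} denoiser computes $(\hat u_i,\hat v_i)$ from $(r_i,s_i)$ and private randomness, by an arbitrary map that may depend on $i$.

\begin{prop}[Limits of the two families]\label{prop:limits}
There is an absolute constant $d_0$ such that the following hold.
\begin{enumerate}
\item If $d\ge d_0$, there is $w\in\W$ for which the denoiser \eqref{eq:affine} satisfies
\[
\E\inf_{\theta_1,\rho_1,\theta_2,\rho_2}\|f_{\hat w}-f_w\|^2\ge c\sigma^2.
\]
\item If $d\ge16\lceil\log N\rceil$, every neuronwise denoiser has worst-case error at least $c\sigma^2(\log N)^{-3/2}$.
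\end{enumerate}
\end{prop}
\begin{proof}
See Appendix~\ref{app:limits}.
\end{proof}

The infimum in part 1 is inside the expectation. The bound therefore covers every way of selecting the coefficients, including the grid search on validation data used in \cite{Shao}.

\subsection{Averaging over the input}
For $S\subseteq\{1,\dots,N\}$, let $U_S$ consist of the rows of $U$ indexed by $S$. The next lemma bounds the cost of averaging out some input directions.

\begin{lem}[Self-averaging]\label{lem:avg}
Let $F(x)=N^{-1}\sum_{i\in S}v_i\psi(u_i^\top x)$, where $|v|^2\le N$ and $\psi$ is $\ell$-Lipschitz. For every orthogonal projection $P$,
\[
\|F-\E_PF\|^2\le\ell^2\,\|U_SP^\perp\|_\op^2/N.
\]
If $|P^\perp u_i|^2\ge\alpha>0$ for all $i\in S$, then $\ell^2$ may be replaced by $\sup\psi^2/\alpha$.
\end{lem}
\begin{proof}
Condition on $Px$ and discard the summands with $P^\perp u_i=0$, which are then constant. The variables $u_i^\top P^\perp x$ have covariance $\Sigma=U_SP^\perp U_S^\top$. Put $D=\operatorname{diag}(\Sigma)^{1/2}$ and $K=D^{-1}\Sigma D^{-1}$.

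Expand each summand $F_i$ in orthonormal Hermite polynomials of its standardized variable, and collect the degree-$l$ coefficients in a vector $b_l$. The conditional variance of $F$ is $\sum_{l\ge1}b_l^\top K^{\circ l}b_l$, where $\circ$ denotes the entrywise product. The Schur product theorem gives $(\|\Sigma\|_\op I-\Sigma)\circ K^{\circ(l-1)}\succeq0$, that is, $K^{\circ l}\preceq\|\Sigma\|_\op D^{-2}$. Hence
\[
\operatorname{Var}(F\mid Px)\le\|\Sigma\|_\op\sum_i\frac{\operatorname{Var}(F_i\mid Px)}{\Sigma_{ii}}.
\]
Finally, $\operatorname{Var}(F_i\mid Px)\le N^{-2}v_i^2\min\{\ell^2\Sigma_{ii},\sup\psi^2\}$.
\end{proof}

A suitable projection can be found from noisy weights, without any spectral gap. The \emph{leading $m$-projection} of a matrix is the projection onto its $m$ leading right singular vectors, or onto its row space if its rank is below $m$.

\begin{lem}[Noisy PCA]\label{lem:pca}
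If $Q$ is the leading $m$-projection of $A+Z$, then
\[
\|AQ^\perp\|_\op^2\le2\|A\|_F^2/m+8\|Z\|_\op^2.
\]
\end{lem}
\begin{proof}
The $(m+1)$-th singular value of $A$ is at most $\|A\|_F/\sqrt m$. By Weyl's inequality, $\|(A+Z)Q^\perp\|_\op\le\|A\|_F/\sqrt m+\|Z\|_\op$. Subtract $ZQ^\perp$ and square.
\end{proof}

We combine this with the standard bound \cite{Vershynin}
\begin{equation}\label{eq:opnorm}
\E\|Z\|_\op^2\le C\tau^2(N+d)
\end{equation}
for an $N\times d$ matrix of independent $\mathcal N(0,\tau^2)$ entries.

\subsection{A spectral denoiser}
The function $\E_P\phi(u_i^\top x)$ depends on $u_i$ only through $Pu_i$ and $|P^\perp u_i|$. The following denoiser estimates these two quantities and draws the remaining direction at random. Its first step is the usual duplication of a Gaussian sample; see \cite{CCT20}.

\begin{defi}[Spectral denoiser]\label{def:spectral}
Put $\tau^2=2\sigma^2/d$ and $m=\lceil\sqrt d\rceil$.
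\begin{enumerate}
\item Draw independent $z_i'\sim\mathcal N(0,\sigma^2I_d/d)$. Set $r_i'=r_i+z_i'$ and $r_i''=r_i-z_i'$.
\item Let $P$ be the leading $m$-projection of the matrix with rows $r_i'$. Set $\hat\alpha_i=|P^\perp r_i''|^2-\tau^2\operatorname{tr}P^\perp$.
\item Draw independent $g_i\sim\mathcal N(0,I_d/d)$. Output $\hat u_i=Pr_i''+\sqrt{\max\{\hat\alpha_i,0\}}\,g_i$ and $\hat v_i=s_i$.
\end{enumerate}
\end{defi}

\begin{prop}[Error of the spectral denoiser]\label{prop:spectral}
Let $\phi$ be any $1$-Lipschitz activation with $\phi(0)=0$. For every $w\in\W$, the spectral denoiser satisfies
\[
\E\|f_{\hat w}-f_w\|^2\le C\big(1/N+1/\sqrt d\big).
\]
\end{prop}
\begin{proof}
By \eqref{eq:outer}, it suffices to compare $f_{\hat U,s}$ with $f_{U,s}$. Their difference is linear in $s$, and $\hat U$ is independent of $s$. We may therefore fix $s$ with $|s|^2\le N$, at the cost of a factor two.

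The vectors $r_i',r_i''$ are independent with law $\mathcal N(u_i,\tau^2I_d)$. By Lemma~\ref{lem:pca} and \eqref{eq:opnorm}, the quantity $B=\|UP^\perp\|_\op^2/N$ satisfies $\E B\le C(1/N+1/\sqrt d)$.

Fix $P$, and put $\alpha_i=|P^\perp u_i|^2$ and $\tilde u_i=Pu_i+\sqrt{\alpha_i}\,g_i$. The estimate $\hat\alpha_i$ is unbiased, with variance at most $4\tau^2\alpha_i+2\tau^4d$. Thus
\[
\E|\hat u_i-\tilde u_i|^2\le\tau^2m+\E|\hat\alpha_i-\alpha_i|\le C(1+|u_i|)/\sqrt d,
\]
and \eqref{eq:inner} gives $\E\|f_{\hat U,s}-f_{\tilde U,s}\|^2\le C/\sqrt d$.

Now fix $x$. Since $\alpha_i\le NB$, the variance of $f_{\tilde U,s}(x)$ over the $g_i$ is at most $B|x|^2/d$. Its mean is
\[
\frac1N\sum_is_i\,\E_\xi\,\phi\Big(u_i^\top Px+\sqrt{\alpha_i}\,\xi\,\frac{|x|}{\sqrt d}\Big),\qquad\xi\sim\mathcal N(0,1).
\]
Replacing $|x|/\sqrt d$ by $1$ turns this into $\E_Pf_{U,s}$. The change is at most $\big||x|^2/d-1\big|$, whose mean square is $2/d$. Lastly, $\|\E_Pf_{U,s}-f_{U,s}\|^2\le B$ by Lemma~\ref{lem:avg}.
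\end{proof}

\section{The Optimal Denoising Gain}
We return to the ReLU activation.

\subsection{Power-constrained networks}
\begin{thm}[Optimal gain]\label{thm:main}
For all $N\ge2$, $d\ge1$, and $0<\sigma\le1$,
\[
\mathcal D^*(\W)\asymp\frac{\sigma^2}{G},\qquad
G=\min\big\{N,\ \sqrt d\,(\log N)^{3/2},\ d\log N\big\}.
\]
The lower bound holds even if the denoiser may output an arbitrary function of $x$.
\end{thm}
\begin{proof}[Proof outline (full proof in Appendices~\ref{app:lower} and~\ref{app:upper})]
For the lower bound, we give the neurons uniformly random directions and draw their norms from one of two distributions. The distributions have different means but share about $\log N$ even moments. The resulting networks have different mean outputs and almost the same law of observations.

For the upper bound, we split $\phi$ into frequency bands. A higher band is more sensitive to noise and can be deconvolved only on a smaller subspace. It also has a smaller amplitude, so a smaller subspace suffices to describe it. We estimate the conditional mean of each band on a suitable subspace. The subspaces are found by repeated PCA when $d$ is large, and by exhaustive search otherwise.
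\end{proof}

The theorem has three regimes. The gain has order $d\log N$ for $d\le\log N$. It then grows as $\sqrt d(\log N)^{3/2}$, and saturates at $N$ when $d$ reaches order $N^2/(\log N)^3$. Beyond that point, noise in all $Nd+N$ weights costs no more, up to a constant, than noise in the $N$ output weights alone.

\begin{rem}[Gain in WNR]
Let $d\ge d_0$. The best affine denoiser has worst-case error of order $\sigma^2$, by Proposition~\ref{prop:limits} and the bound for ML estimation. Within the range $\sigma\le1$, an optimal denoiser thus meets any target error below $c/G$ with $10\log_{10}G+O(1)$ dB less WNR than the best $\text{MMSE}_{pb}$ denoiser.
\end{rem}

\subsection{Networks without weak neurons}
The networks in the preceding lower bound have many neurons of small norm. Excluding such neurons improves the rate, although a limit depending on $d$ remains. Let
\[
\W_1=\{w\in\W:\ |u_i|\ge1/2\text{ for all }i\}.
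\]

\begin{thm}[Optimal error without weak neurons]\label{thm:strong}
If $N\ge2$, $d\ge(\log N)^{45}$, and $0<\sigma\le1$, then
\[
\frac{c\sigma^3}{G_1}\le\mathcal D^*(\W_1)\le\frac{C\sigma^2}{G_1},\qquad
G_1=\min\big\{N,\ d^{3/4}(\log N)^{9/4}\big\}.
\]
In particular, the two bounds have the same order at any fixed WNR.
\end{thm}
\begin{proof}
See Appendices~\ref{app:lower} and~\ref{app:upper}.
\end{proof}

The change of exponent has a simple explanation. When the weight vectors are spread symmetrically by $\delta$ around a vector of constant norm, the output changes by order $\delta$, but mainly on inputs within distance of order $\delta$ of the kink. The squared error is then $\delta^3$ instead of $\delta^2$.

\begin{rem}[Scope]
These are worst-case results. Under the independent zero-mean prior analyzed in \cite{Shao}, the ML errors of different neurons are uncorrelated and already average out. We have not optimized the constants or the exponent $45$. The denoiser of Appendix~\ref{app:upper} establishes the statistical limit, and we do not claim that it is computationally efficient.
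\end{rem}

\section{Conclusion}
For shallow bias-free ReLU networks with Gaussian inputs and a WNR of at least $0$ dB, we determined the order of the optimal worst-case denoising error for every width and input dimension. When the dimension is a power of the width, affine denoising can be improved by a polynomial factor. Such an improvement requires joint processing of the neurons. At a fixed WNR, one singular value decomposition achieves it up to a polylogarithmic factor. Our upper bounds rely on Gaussian inputs, and we leave open which other input distributions allow a polynomial gain.

\appendices
\section{Proof of Proposition~\ref{prop:limits}}\label{app:limits}
\subsection{Affine denoisers}
Let $\epsilon>0$ be a small absolute constant; the constants $C$ below do not depend on it. Put $d_0=\epsilon^{-4}$ and $\delta=\epsilon\sigma$, so that $\sigma/\sqrt d\le\epsilon\delta$. Choose orthonormal $p,q$ orthogonal to $\mathbf 1$. Give $\lfloor N/2\rfloor$ neurons the weights $(u_i,v_i)=(\delta p,1)$, and the others $(\delta q,-1)$. Each group contains at least a third of the neurons. Let $\bar s_+,\bar s_-$ be the averages of $s_i$ over the two groups.

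Let $Q$ project onto the orthogonal complement of $p,q,\mathbf 1$, and set
\[
X=\frac1N\sum_i(1+|s_i|)\Big(|p^\top z_i|+|q^\top z_i|+\frac{(p^\top r_i)^2}{|Qz_i|}\Big).
\]
We have $\E|Qz_i|^{-2}=d/(\sigma^2(d-5))\le4/\sigma^2$. Independence then gives $\E X\le18\epsilon\delta$. A standard Gaussian lies in $[-1/2,1/2]$ with probability above $0.38$. Hence, with probability at least $0.38^2-0.04>0.1$,
\begin{equation}\label{eq:event}
|\bar s_+-1|\le\tfrac12,\qquad|\bar s_-+1|\le\tfrac12,\qquad X\le450\epsilon\delta.
\end{equation}

Suppose that \eqref{eq:event} holds and that some coefficients give $\|f_{\hat w}-f_w\|\le\epsilon\delta$. Put $A=\theta_1\theta_2$, $B=\theta_1\rho_2$, and $M=|A|+|B|$. Then $|\theta_1\hat v_i|\le M(1+|s_i|)$. Gaussian integration by parts gives, for $u\ne0$,
\[
\langle\phi(u^\top x),p^\top x\rangle=\frac{p^\top u}{2},\qquad
\langle\phi(u^\top x),(p^\top x)^2-1\rangle=\frac{(p^\top u)^2}{\sqrt{2\pi}\,|u|}.
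\]
The first identity, used for $p$ and for $q$, yields
\[
|A\bar s_++B-1|+|A\bar s_-+B+1|\le C\epsilon(1+M).
\]
Since $\bar s_+-\bar s_-\ge1$ and $|\bar s_+|\le3/2$, we get $M\le6+C\epsilon(1+M)$. Thus $M\le7$ for small $\epsilon$.

Next, $p^\top\hat u_i=\theta_1p^\top r_i$ and $|\hat u_i|\ge|\theta_1||Qz_i|$. The second identity gives
\[
|\langle f_{\hat w},(p^\top x)^2-1\rangle|\le MX\le C\epsilon\delta,\qquad
\langle f_w,(p^\top x)^2-1\rangle\ge\frac{\delta}{3\sqrt{2\pi}}.
\]
For small $\epsilon$, this contradicts $\|f_{\hat w}-f_w\|\le\epsilon\delta$. The expected infimum is therefore at least $0.1\epsilon^4\sigma^2$.

\subsection{Neuronwise denoisers}
Let $L=\lceil\log N\rceil$, and let $y$ be uniform on $\{-1,1\}^d$. Give all neurons the weights $v_i=1$ and $u_i=u=\sigma y/(3\sqrt d)$. With $y_S=\prod_{j\in S}y_j$, expand $f_w=\sum_Sy_S\Phi_S$, where each $\Phi_S$ is a function of $x$. Put
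\[
g=\sum_{|S|\ge L}y_S\Phi_S,\qquad V=\E\|g\|^2.
\]

We first bound $V$ from below. For $u,u'$ corresponding to $y,y'$, the Hermite expansion of $\phi$ gives
\[
\langle\phi(u^\top x),\phi(u'^\top x)\rangle=\frac{\sigma^2}{9}\sum_{l\ge0}\kappa_l\Big(\frac{y^\top y'}{d}\Big)^l.
\]
Here all $\kappa_l\ge0$, and $\kappa_l=((l-3)!!)^2/(2\pi\,l!)\asymp l^{-5/2}$ for even $l\ge2$. The coefficient of $y_Sy'_S$ on the left is $\|\Phi_S\|^2$. Its coefficient in $(y^\top y'/d)^l$ is the probability that $S$ is the set of values occurring an odd number of times in $l$ uniform draws from $\{1,\dots,d\}$.

For $2L\le l\le4L$, the expected number of equal pairs of draws is at most $l^2/(2d)\le l/8$. With probability at least $1/2$ there are at most $l/4$ such pairs, and then at least $l/2\ge L$ values occur exactly once. Summing over these $l$ gives $V\ge c\sigma^2L^{-3/2}$.

A neuronwise denoiser outputs $\sum_iH_i$, where the functions $H_i$ are independent given $y$. We may assume that its average error $R$ is finite. With $M_i=\E[H_i\mid y]$,
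\[
R=\E\Big\|\sum_iM_i-f_w\Big\|^2+\sum_i\E\|H_i-M_i\|^2.
\]
The channel acts independently and symmetrically on the coordinates of $y$. Hence $\E[\E[y_S\mid r_i]\mid y]=\eta^{|S|}y_S$, where
\[
\eta=\E\tanh^2(y_1/9+\xi/3)\le10/81<1/4,\qquad\xi\sim\mathcal N(0,1).
\]
Set $g_i=\E[g\mid r_i]$ and $\tilde g=\E[g_i\mid y]=\sum_{|S|\ge L}\eta^{|S|}y_S\Phi_S$. Then $\E\|g_i\|^2\le4^{-L}V\le V/N$. Conditioning also gives $\E\langle H_i-M_i,g_i\rangle=\E\langle M_i,g-\tilde g\rangle$. By Cauchy--Schwarz,
\[
\tfrac34V\le\E\langle f_w,g-\tilde g\rangle
=\E\Big\langle f_w-\sum_iM_i,\,g-\tilde g\Big\rangle+\sum_i\E\langle H_i-M_i,g_i\rangle
\le2\sqrt{RV}.
\]
Thus $R\ge9V/64$, as required.

\section{Lower Bounds in Theorems~\ref{thm:main} and~\ref{thm:strong}}\label{app:lower}
Let $\hat f$ be any estimate of $f_w$, and let $e_1$ be the first basis vector. Take all $u_i=e_1$, and take either all $v_i=1$ or all $v_i=1-\sigma/\sqrt N$. Both networks lie in $\W_1$. Their squared distance is $\sigma^2/(2N)$, and the Kullback--Leibler divergence between their observations is $1/2$. Le Cam's two-point method gives the lower bound $c\sigma^2/N$ for both classes.

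This settles bounded $N$, so assume that $N$ exceeds a large absolute constant. In this appendix, put
\[
k=\lceil\log N\rceil,\qquad T=k\min\{d,\sqrt{dk}\},\qquad\epsilon=10^{-3},\qquad\delta^2=\epsilon\sigma^2/T.
\]
It remains to prove the bounds $c\delta^2$ for $\W$ and $c\delta^3$ for $\W_1$. We use the moment-matching method of \cite{LNS,CaiLow}. As in \cite{HJM}, the priors must also satisfy a moment constraint.

\begin{lem}[Moment-matched norms]\label{lem:prior}
For $k\ge2$, there are probability measures $\pi_0,\pi_1$ on $[0,k]$ with equal moments of orders $2,4,\dots,2k$ such that
\[
\int t\,d\pi_1-\int t\,d\pi_0\ge\frac1{45},\qquad\int t^2\,d\pi_0=\int t^2\,d\pi_1\le k.
\]
\end{lem}
\begin{proof}
Let $\Pi(b)=b(b-1/4)\prod_{j=1}^k(1-b/j^2)$. Put $\Delta(t)=1/\Pi'(t^2)$ for $t\in\{0,1/2,1,2,\dots,k\}$. These are proportional to the weights of a divided difference on the $k+2$ roots of $\Pi$. Hence $\sum_t\Delta(t)t^{2l}=0$ for $0\le l\le k$. Explicitly,
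\[
\Delta(0)=-4,\qquad
\Delta(\tfrac12)=4\prod_{j=1}^k\Big(1-\frac1{4j^2}\Big)^{-1},\qquad
\Delta(j)=\frac{2(-1)^j}{j^2-1/4}\cdot\frac{(k!)^2}{(k-j)!\,(k+j)!}.
\]
Wallis's product gives $256/45\le\Delta(1/2)\le2\pi$. The factorial ratio is at most one and decreases in $j$. Consequently $\sum_t|\Delta(t)|\le8+2\pi<16$ and $\sum_t|\Delta(t)|t^2\le\pi/2+8k/3\le4k$.

The terms $j\Delta(j)$ alternate in sign and decrease in magnitude. Thus $\sum_t t\Delta(t)\ge128/45-8/3=8/45$. The positive and negative parts of $\Delta$ have a common mass in $[4,8]$. Normalize them to obtain $\pi_1$ and $\pi_0$.
\end{proof}

Under hypothesis $h\in\{0,1\}$, draw $t_1,\dots,t_N$ independently from $\pi_h$ and set all $v_i=1$.
\begin{itemize}
\item For $\W$, put $u_i=\delta t_i\vartheta_i$. The $\vartheta_i$ are independent uniform unit vectors in dimension $n=d$.
\item For $\W_1$, put $u_i=e_1/2+\delta t_i\vartheta_i$. The $\vartheta_i$ are independent uniform unit vectors in $e_1^\perp$, which has dimension $n=d-1\ge d/2$.
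\end{itemize}
Since $\E\delta^2t_i^2\le\epsilon$, Markov's inequality shows that $w$ lies in the respective class with probability at least $0.99$.

Only the $n$ coordinates containing $\vartheta_i$ depend on $h$. Let $p_h$ be the density of these coordinates of $\sqrt d\,r_i/\sigma$, and let $\varphi$ be the standard Gaussian density. We use the identities
\[
\int\frac{\varphi(y-a)\varphi(y-a')}{\varphi(y)}\,dy=e^{a^\top a'},\qquad
\E e^{b\,\vartheta_1^\top\vartheta_2}=\sum_{l\ge0}\frac{b^{2l}}{l!\,4^l(n/2)_l},
\]
where $(\cdot)_l$ is the rising factorial. They give
\[
\int\frac{(p_1-p_0)^2}{\varphi}
=\sum_{l>k}\frac{\big(\int(d\,\delta^2t^2/\sigma^2)^l\,(\pi_1-\pi_0)(dt)\big)^2}{l!\,4^l(n/2)_l}.
\]
On $[0,k]$ we have $d\,\delta^2t^2/\sigma^2\le\epsilon\sqrt{k\max\{d,k\}}$. For $l>k$ we have $l!\ge(k/e)^l$ and
\[
4^l(n/2)_l\ge\max\{(2n)^l,(2l)!/l!\}\ge\max\{d,k\}^l.
\]
The sum is thus at most $\sum_{l>k}(e\epsilon^2)^l\le N^{-4}$. By Cauchy--Schwarz, the total variation distance between $p_0$ and $p_1$ is at most $N^{-2}$. For the full observations it is at most $1/N$.

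We now turn an accurate $\hat f$ into a test. Let $\bar t=N^{-1}\sum_it_i$. For $\W$, we have $\E_xf_w=\delta\bar t/\sqrt{2\pi}$. The statistic $\hat t=\sqrt{2\pi}\,\delta^{-1}\E_x\hat f$ therefore satisfies
\[
|\hat t-\bar t|\le C\delta^{-1}\|\hat f-f_w\|.
\]
For $\W_1$, use $\hat t=\sqrt{2\pi}\,\delta^{-1}\E_x[\hat f\mid|x_1|\le\epsilon\delta]$. The conditioning event has probability at least $c\delta$. On it, deleting $e_1/2$ from the neurons changes $f_w$ by at most $\epsilon\delta/2$. Hence
\[
|\hat t-\bar t|\le2\epsilon+C\delta^{-3/2}\|\hat f-f_w\|.
\]

Suppose that the worst-case error is below $c\delta^2$, respectively $c\delta^3$, with $c$ small. Then $|\hat t-\bar t|\le1/200$ with probability at least $0.98$ under either hypothesis. Since $\operatorname{Var}\bar t\le k/N$, the average $\bar t$ is within $1/200$ of its mean with probability at least $0.99$. The two means differ by at least $1/45$, so thresholding $\hat t$ identifies $h$ with probability at least $0.97$. This contradicts the total variation bound and proves both lower bounds.

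\section{Upper Bounds in Theorems~\ref{thm:main} and~\ref{thm:strong}}\label{app:upper}
\subsection{Reduction}
In this appendix, put
\[
k=\Big\lceil\frac{\log N}{100}\Big\rceil,\qquad\Lambda=\min\{d,\sqrt{dk}\},\qquad T=k\Lambda,\qquad\tau^2=\frac1{4d}.
\]
Then $e^k\le eN^{0.01}$ and $G\asymp\min\{N,T\}$. For a function $\psi$ on $\R$, write $F_\psi(x)=N^{-1}\sum_iv_i\psi(u_i^\top x)$.

\begin{prop}[Known output weights]\label{prop:core}
Let $v$ be known, with $|v|^2\le N$, and let $U$ be arbitrary. From $22$ independent copies of the observations $r_i\sim\mathcal N(u_i,\tau^2I_d)$, $1\le i\le N$, one can construct $\hat f$ with
\[
\E\|\hat f-F_\phi\|^2\le C(1/N+1/T).
\]
If $d\ge k^{45}$ and all $|u_i|\ge1/20$, the bound improves to $C(1/N+T^{-3/2})$.
\end{prop}

We first deduce the theorems. Given an original observation $r_i$, draw $22$ independent $\mathcal N(0,22\sigma^2I_d/d)$ vectors, subtract their average, and add each result to $r_i$. This is the cloning device described in \cite{CCT20}. It produces $22$ independent vectors of law $\mathcal N(u_i,22\sigma^2I_d/d)$. Multiplying them by $1/(\sqrt{88}\,\sigma)\ge1/10$ makes the noise variance $\tau^2$.

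Apply Proposition~\ref{prop:core} with output weights $\sqrt N s/|s|$, and undo both scalings by homogeneity. Together with \eqref{eq:outer}, this gives an estimate $\hat f$ of $f_w$ with error at most $C\sigma^2/G$. Under the assumptions of Theorem~\ref{thm:strong}, we have $d\ge k^{45}$ and the error is at most $C\sigma^2/G_1$.

Finally, enumerate the weight vectors with rational entries. Let $\hat w$ be the first one for which $\|f_{\hat w}-\hat f\|$ is within $\sigma/N$ of its infimum. Then $\|f_{\hat w}-f_w\|\le2\|\hat f-f_w\|+\sigma/N$, so the bounds hold for a network of the original architecture. It remains to prove Proposition~\ref{prop:core}.

\subsection{Frequency bands}
For $1\le a\le b\le\infty$, define
\[
\psi_{a,b}(y)=\int_a^b\frac{\cos\omega y}{\omega^2}\,d\omega,\qquad
\phi_0(y)=\frac y2+\frac1\pi+\frac1\pi\int_0^1\frac{1-\cos\omega y}{\omega^2}\,d\omega.
\]
The identity $|y|=\frac2\pi\int_0^\infty(1-\cos\omega y)\,\omega^{-2}d\omega$ gives $\phi=\phi_0-\psi_{1,\infty}/\pi$.

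We have $|\psi_{a,b}|\le1/a$. Also, $\psi_{a,b}$ is $2$-Lipschitz, because $0\le\int_0^y t^{-1}\sin t\,dt\le2$ for $y\ge0$. The density of $u^\top x$ is at most $1/(\sqrt{2\pi}|u|)$. Plancherel's theorem therefore gives, for bounded $\beta$,
\begin{equation}\label{eq:planch}
\Big\|\int_a^b\beta(\omega)\frac{\cos(\omega u^\top x)}{\omega^2}\,d\omega\Big\|^2\le\frac2{|u|}\int_a^b\frac{\beta(\omega)^2}{\omega^4}\,d\omega,
\qquad
\|\psi_{a,b}(u^\top x)\|^2\le\frac1{a^3|u|}.
\end{equation}

The low-frequency part has an unbiased estimate. Fix $x$ and put $t=\tau^2|x|^2$. In the formula for $\phi_0$, replace $\cos\omega y$ by $e^{\omega^2t/2}\cos\omega y$, and evaluate at $y=r_i^\top x$. The result has mean $\phi_0(u_i^\top x)$. Its Lipschitz constant in $y$ is at most
\[
\frac12+\frac2\pi+\frac1\pi\int_0^1\frac{e^{\omega^2t/2}-1}{\omega}\,d\omega\le2e^{t/2},
\]
so its variance is at most $4te^t$. By convexity, $\E_xte^t\le\E(x_1^2/4)e^{x_1^2/4}<1$. Summing with weights $v_i/N$ estimates $F_{\phi_0}$ with mean squared error at most $4/N$. Only $F_{\psi_{1,\infty}}$ remains.

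\subsection{Estimating a band on a given subspace}
For a projection $P$,
\begin{equation}\label{eq:cond}
\E_P\psi_{a,b}(u^\top x)=\int_a^b\cos(\omega u^\top Px)\,e^{-\omega^2|P^\perp u|^2/2}\,\frac{d\omega}{\omega^2}.
\end{equation}
The two factors depend on $Pu$ and $P^\perp u$, whose observations are independent. We begin with the second factor, using the Chebyshev approximation of monomials presented in \cite{SV}.

\begin{lem}[Radial factor]\label{lem:radial}
Let $r\sim\mathcal N(u,\tau^2I_n)$ with $0\le n\le d$. For each $\lambda\ge0$ there is a radial function $h_\lambda$ such that, for all $u$,
\[
\big|\E h_\lambda(r)-e^{-\lambda|u|^2}\big|\le\min\big\{2e^{-T/(6\lambda)},\ 2k\,e^{-\Lambda|u|^2/(3k)}\big\}.
\]
Moreover, $(\E h_\lambda^2)^{1/2}$ is at most $e^{2k}$, and at most $2$ if $\lambda\le\sqrt d$.
\end{lem}
\begin{proof}
For $\lambda\le\Lambda$, put $\epsilon=2\lambda\tau^2\le1/2$ and
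\[
h_\lambda(r)=(1-\epsilon)^{-n/2}\exp\big(-\lambda|r|^2/(1-\epsilon)\big).
\]
The formula $\E e^{-\mu|r|^2}=(1+2\mu\tau^2)^{-n/2}\exp(-\mu|u|^2/(1+2\mu\tau^2))$ shows that this estimate is unbiased. It also gives
\[
\E h_\lambda^2\le(1-\epsilon^2)^{-n/2}\le e^{\lambda^2/(4d)}\le e^{k/4}.
\]
Since $\sqrt d\le\Lambda$, this includes the assertion for $\lambda\le\sqrt d$.

For $\lambda>\Lambda$, let $q$ be the least odd integer with $q\ge k\lambda/\Lambda$. Then $q\le3k\lambda/\Lambda$. Put $p=e^{-\lambda|u|^2/q}$. If $Y$ is a sum of $q$ independent uniform signs and $\mathsf T_j$ is the $j$-th Chebyshev polynomial, then $p^q=\E\,\mathsf T_{|Y|}(p)$. Write
\[
\E\big[\mathsf T_{|Y|}(p)\,1_{\{|Y|\le k\}}\big]=\sum_{j=0}^kc_jp^j,
\qquad\text{and set}\qquad h_\lambda=\sum_{j=0}^kc_jh_{j\lambda/q}.
\]
Every index $j\lambda/q$ is at most $\Lambda$, so $\E h_\lambda=\sum_jc_jp^j$. The Chebyshev recurrence gives $\sum_j|c_j|\le(1+\sqrt2)^k\le e^k$, which proves the second-moment bound.

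By Hoeffding's inequality, the bias is at most $\Pr(|Y|>k)\le2e^{-k^2/(2q)}\le2e^{-T/(6\lambda)}$. Also, $Y$ is odd, and $|\mathsf T_j(p)|\le jp$ for odd $j$. The bias is therefore at most $(k+1)p\le2k\,e^{-\Lambda|u|^2/(3k)}$.
\end{proof}

For a band with $b<\infty$, an integer $m\ge1$, and a projection $P$ of rank at most $m$, define
\begin{equation}\label{eq:H}
H_P(r,x)=1_{\{|Px|^2\le8m\}}\int_a^be^{\omega^2\tau^2|Px|^2/2}\cos(\omega r^\top Px)\,h_{\omega^2/2}(P^\perp r)\,\frac{d\omega}{\omega^2}.
\end{equation}
Here $P^\perp r$ is regarded as a vector in the range of $P^\perp$.

\begin{lem}[Band estimate]\label{lem:band}
For $r\sim\mathcal N(u,\tau^2I_d)$,
\begin{align}
\sup_x\big(\E_rH_P(r,x)^2\big)^{1/2}&\le e^{b^2m/d}\big(2+e^{2k}d^{-1/4}\big),\label{eq:var}\\
\big\|\E_rH_P(r,\cdot)-\E_P\psi_{a,b}(u^\top x)\big\|&\le\frac{e^{-m/2}}a+\int_a^b2e^{-T/(3\omega^2)}\frac{d\omega}{\omega^2}.\label{eq:bias}
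\end{align}
The last integral, taken over $(0,\infty)$, equals $\sqrt{3\pi/T}$. If $d\ge k^{45}$ and $|u|\ge1/20$, the integral in \eqref{eq:bias} may be replaced by $CT^{-3/4}$.
\end{lem}
\begin{proof}
Where the indicator is one, the exponential in \eqref{eq:H} is at most $e^{b^2m/d}$. Split the integral at $\omega=d^{1/4}$, and apply Minkowski's inequality and Lemma~\ref{lem:radial}. This proves \eqref{eq:var}.

The indicator vanishes with probability at most $2^{m/2}e^{-2m}\le e^{-m}$, which accounts for the first term of \eqref{eq:bias}. Elsewhere, by \eqref{eq:cond}, the bias is
\[
\int_a^b\beta(\omega)\cos(\omega u^\top Px)\,\omega^{-2}d\omega,
\]
where $\beta(\omega)$ is the bias of $h_{\omega^2/2}(P^\perp r)$. The bound $|\beta(\omega)|\le2e^{-T/(3\omega^2)}$ proves \eqref{eq:bias}.

For the last assertion, either $|Pu|\ge1/40$ or $|P^\perp u|\ge1/40$. In the first case, \eqref{eq:planch} bounds the squared norm of the displayed integral by $CT^{-3/2}$. In the second, Lemma~\ref{lem:radial} gives $|\beta|\le2k\,e^{-c\sqrt{d/k}}\le C/d\le CT^{-3/4}$.
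\end{proof}

\subsection{High input dimension}
Suppose that $d\ge k^{45}$. Then $T=\sqrt d\,k^{3/2}$, so $T\le d^{0.6}$ and $T^{3/2}\le d^{0.8}$.

Discard the frequencies above $d^{0.3}$. This costs at most $d^{-0.6}$ in squared error. If all $|u_i|\ge1/20$, it costs at most $Cd^{-0.9}$, by \eqref{eq:planch}. Split the remaining frequencies into six bands $[a,b]$, with $a=d^{0.05l}$, $0\le l\le5$, and $b=ad^{0.05}$. Fix one band, and put
\[
\psi=\psi_{a,b},\qquad m=\lceil d^{0.9}/a^2\rceil\ge d^{0.4},\qquad\gamma_j=d^{1.6-0.1j}\quad(0\le j\le20).
\]

\emph{Selecting the subspace.} Start with $S_0=\{1,\dots,N\}$ and $P_0=0$. In round $j=0,\dots,20$, take a fresh copy of the observations, with noise matrix $Z_j$, and set
\[
S_{j+1}=\big\{i\in S_j:\ |P_j^\perp r_i|^2-\tau^2\operatorname{tr}P_j^\perp\le\gamma_j\big\}.
\]
Obtain $P_{j+1}$ by adding to $P_j$ the leading $m$-projection of the matrix with rows $P_j^\perp r_i$, $i\in S_{j+1}$. The final projection $P=P_{21}$ has rank at most $21m$. We claim that
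\begin{equation}\label{eq:subspace}
\E\|F_\psi-\E_PF_\psi\|^2\le C(1/N+d^{-0.8}).
\end{equation}

Condition on the rounds before $j$, and let $\alpha=|P_j^\perp u_i|^2$ and $n=\operatorname{tr}P_j^\perp$. The test statistic minus $\alpha$ has the form $2\tau\sqrt\alpha\,\xi+\tau^2(\chi_n^2-n)$, with $\xi$ standard Gaussian. Its magnitude is at most $\alpha/2+\tau^2(2\xi^2+|\chi_n^2-n|)$. By Gaussian and chi-square tail bounds, this is at most $(\alpha+d^{-0.4})/2$, except with probability $Ce^{-cd^{0.2}}$.

Since $N\le\exp(100d^{1/45})$, these bounds hold for all $i,j$ outside an event of probability $C/d$. That event contributes at most $C/d$ to \eqref{eq:subspace}, because $|F_\psi|\le1$. Outside it,
\[
|P_j^\perp u_i|^2\le3\gamma_j\quad(i\in S_{j+1}),\qquad
|P_j^\perp u_i|^2\ge\gamma_j/3\quad(i\in S_j\setminus S_{j+1}).
\]
Selecting rows and projecting cannot increase the operator norm of $Z_j$. Lemma~\ref{lem:pca} therefore gives
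\[
\|U_{S_{j+1}}P_{j+1}^\perp\|_\op^2/N\le6\gamma_j/m+8\|Z_j\|_\op^2/N.
\]

Split $F_\psi$ according to the $22$ groups $S_j\setminus S_{j+1}$ and $S_{21}$. For the part $F$ belonging to a group, we have $\|F-\E_PF\|\le\|F-\E_{P_j}F\|$ for every $j$. We bound $\|F-\E_PF\|^2$ as follows.
\begin{itemize}
\item For $S_0\setminus S_1$, all $|u_i|\ge d^{0.8}/\sqrt3$. By \eqref{eq:planch}, the bound is $\sqrt3\,d^{-0.8}$.
\item For $S_j\setminus S_{j+1}$ with $1\le j\le20$, apply Lemma~\ref{lem:avg} to $P_j$, with the factor $\min\{4,3/(a^2\gamma_j)\}$. The bound is $18d^{0.1}/(a^2m)+32\|Z_{j-1}\|_\op^2/N$.
\item For $S_{21}$, apply Lemma~\ref{lem:avg} to $P_{21}$, with the factor $4$. The bound is $24\gamma_{20}/m+32\|Z_{20}\|_\op^2/N$.
\end{itemize}
All deterministic terms are at most $Cd^{-0.8}$. By \eqref{eq:opnorm}, the noise terms have mean at most $C(1/N+1/d)$. This proves \eqref{eq:subspace}.

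\emph{Estimating the band.} With the last copy of the observations, form $N^{-1}\sum_iv_iH_P(r_i,\cdot)$, using $21m$ as the rank bound in \eqref{eq:H}. Condition on $P$. Since $21mb^2/d\le42$, the integrated variance is at most $C(1+e^{4k}d^{-1/2})/N$. If $d\ge e^{8k}$, this is at most $C/N$. Otherwise it is at most $Ce^{4k}/N\le Ce^{-8k}\le C/d$.

Since $\sum_i|v_i|\le N$, Lemma~\ref{lem:band} bounds the squared bias for $\E_PF_\psi$ by $C/T$, and by $CT^{-3/2}$ if all $|u_i|\ge1/20$. Combine these bounds with \eqref{eq:subspace} and sum over the six bands, which may share the same copies. This proves both assertions of Proposition~\ref{prop:core} for $d\ge k^{45}$.

\subsection{Low input dimension}
Suppose that $d<k^{45}$. Let $J$ be the least integer with $4^J\ge T$. Then $d$, $T$, and $J$ are bounded by $C(\log N)^C$. Discarding the frequencies above $2^J$ costs at most $1/T$ in squared error. For $0\le j<J$, put
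\[
\psi_j=\psi_{2^j,2^{j+1}},\qquad m_j=\lceil dk/4^j\rceil\le2dk/4^j.
\]
Fix a $1/N$-net of the unit sphere with at most $(3N)^d$ points. Let $\mathcal P_j$ consist of the projections onto spans of at most $m_j$ net points. Each span is determined by at most $d$ points, so $\log|\mathcal P_j|\le Cd^2\log N$.

\emph{Estimating all conditional means.} For $P\in\mathcal P_j$, take $H_P$ from \eqref{eq:H} for the band $\psi_j$ and rank bound $m_j$. By \eqref{eq:var}, $\E H_P^2\le9e^{20k}\le CN^{0.2}$. Clip $H_P$ to $[-N^{0.3},N^{0.3}]$, which changes its mean by at most $CN^{-0.1}$ for each $x$. Let $\hat F_{j,P}$ be the sum of the clipped functions $H_P(r_i,\cdot)$ with weights $v_i/N$.

The variable $\Xi_{j,P}=\|\hat F_{j,P}-\E\hat F_{j,P}\|$ has mean at most $N^{-0.2}$. Changing $r_i$ changes it by at most $2|v_i|N^{-0.7}$. McDiarmid's inequality gives $\Pr(\Xi_{j,P}>(1+t)N^{-0.2})\le e^{-t^2/2}$ for $t\ge0$. Hence
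\[
\E\max_{P\in\mathcal P_j}\Xi_{j,P}^2\le CN^{-0.4}d^2\log N\le CN^{-0.2}.
\]
Write $F^{U'}_\psi$ for $F_\psi$ with hidden weights $U'$, and define
\[
\Gamma(U')=\sum_{j<J}\max_{P\in\mathcal P_j}\big\|\hat F_{j,P}-\E_PF^{U'}_{\psi_j}\big\|.
\]
The integrals in \eqref{eq:bias} sum over the bands to at most $\sqrt{3\pi/T}$. The other terms of \eqref{eq:bias} sum to at most $\sum_j2^{-j}/m_j\le2^J/(dk)\le2/\sqrt T$. Therefore
\begin{equation}\label{eq:Gamma}
\big(\E\,\Gamma(U)^2\big)^{1/2}\le C/\sqrt T+CJN^{-0.1}\le C/\sqrt T.
\end{equation}

\emph{Recovering the function.} Choose $\hat U$ with $\Gamma(\hat U)\le\inf\Gamma+1/N$, again from a fixed enumeration of rational matrices. Our estimate is $\sum_jF^{\hat U}_{\psi_j}$. Its error in band $j$ has the form
\[
\Delta_j=F^{\hat U}_{\psi_j}-F^U_{\psi_j}=\sum_{i=1}^{2N}c_i\psi_j(y_i^\top x),\qquad\sum_i|c_i|\le2,
\]
where the $y_i$ are the rows of $\hat U$ and $U$. By the choice of $\hat U$,
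\begin{equation}\label{eq:fit}
\sum_{j<J}\max_{P\in\mathcal P_j}\|\E_P\Delta_j\|\le2\Gamma(U)+1/N.
\end{equation}

Round the direction of each nonzero $y_i$ to the net, keeping its length. By the Lipschitz bound and \eqref{eq:planch}, this changes $\psi_j(y_i^\top x)$ in norm by at most $2\min\{|y_i|/N,|y_i|^{-1/2}\}\le2N^{-1/3}$. After its mean is subtracted, the rounded function has norm at most
\[
\nu_{ij}=\min\big\{2|y_i|,\ (8^j|y_i|)^{-1/2}\big\}.
\]

We now use Maurey's sampling argument; see \cite{Barron}. Draw $m_j$ of these centered terms independently, with probabilities proportional to $|c_i|\nu_{ij}$, and form the unbiased estimate of their weighted sum. Its mean squared error is at most $(\sum_i|c_i|\nu_{ij})^2/m_j$. Every realization, with the constant term restored, is a function of $Px$ for some $P\in\mathcal P_j$. Thus some $P\in\mathcal P_j$ satisfies
\[
\|\Delta_j-\E_P\Delta_j\|\le4N^{-1/3}+\sum_i\frac{|c_i|\nu_{ij}}{\sqrt{m_j}}.
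\]
For every $i$, summing two geometric series gives
\[
\sum_{j<J}\frac{\nu_{ij}}{\sqrt{m_j}}
\le\frac1{\sqrt{dk}}\sum_{j\ge0}\min\big\{2^{j+1}|y_i|,\ (2^j|y_i|)^{-1/2}\big\}
\le\frac C{\sqrt{dk}}\le\frac C{\sqrt T}.
\]
Together with \eqref{eq:fit}, this yields $\sum_j\|\Delta_j\|\le2\Gamma(U)+C/\sqrt T$. By \eqref{eq:Gamma}, the mean squared error is at most $C/T$. This completes the proof of Proposition~\ref{prop:core}, and with it the proofs of Theorems~\ref{thm:main} and~\ref{thm:strong}.

\end{document}
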